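# A Halpern–Tseng method for the split null point problem with optimal operator complexity in UMD Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding $x$ with $0\in(A_1+B_1)x$ and $0\in(A_2+B_2)Kx$, assuming that a solution exists. Here $K$ is a bounded linear operator between superreflexive Banach spaces, $A_i$ and $B_i$ are maximal monotone, and the $A_i$ are everywhere defined and bounded on bounded sets. We give a Bregman method that converges strongly to the Bregman projection of a given point onto the solution set. It needs neither the norm of $K$ nor continuity of the $A_i$. If both spaces are UMD, for example $L_a$ and $L_b$ with any $1<a,b<\infty$, then $N$ applications of $K$ and $K^*$ give a residual of order $1/N$. When both spaces are infinite dimensional, no deterministic method achieves a better order. To guarantee strong convergence as well, we lose a factor that may grow arbitrarily slowly. The main tool is a path-dependent regularizer built from a Burkholder function. Our bounds count operator evaluations only.

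**Mathematics Subject Classification (2020):** 47H05, 47J25, 46B09, 65K15.

**Keywords:** Split null point problem, Bregman distance, Halpern method, Tseng splitting, UMD space, oracle complexity.

## 1. Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$. We call $g:E\to\mathbb R$ a *kernel* if it is convex, Gâteaux differentiable, strongly coercive ($g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$), and bounded and uniformly convex on bounded sets. Its Bregman distance is
$$D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$
A kernel is *$q$-convex*, where $q\ge2$, if $D_g(x,y)\ge\kappa\|x-y\|^q$ for some $\kappa>0$ and all $x,y$. The case $q=2$ is strong convexity. A space with a kernel is superreflexive [4]. Conversely, every superreflexive space has a kernel, namely the square of an equivalent smooth and uniformly convex norm.

The split feasibility problem of Censor and Elfving [8] asks for a point of one convex set that a linear operator maps into another. Byrne, Censor, Gibali and Reich [7] replaced the two sets by zero sets of monotone operators. We consider the version with two sums:
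$$\text{find } x\in\Omega:=\{x\in E_1:\ 0\in(A_1+B_1)x,\ \ 0\in(A_2+B_2)Kx\}. \tag{1.1}$$
Here $K:E_1\to E_2$ is bounded and linear. The monotone operators $A_i$ are evaluated directly, and the $B_i$ are used through their Bregman resolvents.

Convergence theorems for problems of this type in Banach spaces include [13, 22, 29]. Abass, Ugwunnadi and Narain [1] combined an inertial step, a correction involving $K$ and $K^*$, Tseng's step [30] with a line search, and Halpern's anchoring [11]. Their main theorem can be summarized as follows.

**Theorem 1.1** ([1]). *Let $g_1,g_2$ be kernels on $E_1,E_2$ that are uniformly smooth on bounded sets, with $g_1$ strongly convex. Let $A_1$ be monotone and Lipschitz, $A_2=0$, $B_1,B_2$ maximal monotone, and $\Omega\ne\emptyset$. Under conditions on the control sequences and the step size, Algorithm 3.2 of [1] converges strongly to the Bregman projection $P^{g_1}_\Omega u$ of the anchor $u$.*

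This theorem gives no bound on the work needed for a given accuracy. To measure accuracy, put
$$r_i(x)=\inf\{\|x-w\|+\|w^*\|:\ w^*\in(A_i+B_i)w\},\qquad \mathcal R(x)=r_1(x)+r_2(Kx).$$
The residual $\mathcal R$ vanishes exactly on $\Omega$. For normal cones of two convex sets $C$ and $C'$, it equals $\operatorname{dist}(x,C)+\operatorname{dist}(Kx,C')$.

In inverse problems, applying $K$ is often the expensive operation. In Hilbert spaces, the optimal number of applications for linear equations is of order $1/\varepsilon$ [18], and mirror-prox attains this order for bilinear games with strongly convex kernels [19]. Sliding methods count different operators separately. The closest one for our purposes is that of Lan and Ouyang [16], which bounds a gap function in $\mathbb R^n$ using a strongly convex kernel. For recent developments see [21, 31], and for line searches beyond Lipschitz continuity in Hilbert spaces see [2].

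The usual analysis estimates the coupling error one step at a time. If $E_1$ and $E_2^*$ have $a$-convex and $b$-convex kernels, Hölder's inequality then leads to the rate $N^{-(1/a+1/b)}$. For $K:L_4\to L_{4/3}$ this is $N^{-1/2}$. Sherman [26] avoids such a loss for box–simplex games, but his regularizer uses the entries of the matrix and his bound depends logarithmically on the dimension.

**Question.** Can (1.1) be solved outside Hilbert spaces with $O(1/\varepsilon)$ applications of $K$ and $K^*$, and with no other information about $K$?

We answer this affirmatively for all UMD spaces. Our contributions are the following.

1. We construct a method that converges strongly to $P_\Omega^{g_1}u$ for every problem covered by Theorem 1.1. Strong convexity and uniform smoothness of the kernels are not needed. The $A_i$ may be discontinuous or set-valued, provided they are maximal monotone, everywhere defined and bounded on bounded sets.
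2. In UMD spaces, $N$ applications of $K$ and $K^*$ give $\mathcal R=O(\omega/N)$, where $\omega\in[1,N]$ is a parameter. The exponent does not depend on the moduli of convexity or smoothness. With $\omega=1$ the order is optimal among deterministic methods, for every pair of infinite-dimensional UMD spaces. Any choice $\omega_N\to\infty$ with $\omega_N=o(N)$ gives strong convergence.
3. If in addition $A_1$ is Lipschitz and $g_1$ is strongly convex, the run with $\omega=1$ uses $O(\varepsilon^{-2})$ evaluations of $A_1$, which is also optimal in that sense. In infinite dimensions, methods that make boundedly many evaluations of $A_1$ per application of $K$, as [1] does, need order $\varepsilon^{-2}$ applications of $K$ in the worst case.

We know of no earlier dimension-free $O(1/\varepsilon)$ bound covering all pairs of spaces $L_a,L_b$, even for the equation $Kx=y$.

Several ingredients are borrowed. The two-level structure is that of sliding [16], and the extrapolation is as in [17]. The acceptance test combines a Bregman error criterion [28] with an additive tolerance [20]. Burkholder functions [5] were used for online learning by Foster, Rakhlin and Sridharan [10]. Kalton, Konyagin and Veselý [14] showed that a quadratic form is a difference of continuous convex functions exactly when its operator is UMD. The new step is to control the whole coupling error at once, by a regularizer that depends on the past iterates and requires no knowledge of $K$.

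## 2. Preliminaries

We use the following standard facts [3, 6, 25, 27, 32].

**Lemma 2.1.** *Let $g$ be a kernel on $E$.*

(i) *$\nabla g:E\to E^*$ is a bijection. Both $\nabla g$ and its inverse are bounded on bounded sets, and the inverse is uniformly continuous on bounded sets.*

(ii) *The sets $\{x:D_g(x,w)\le r\}$ and $\{x:D_g(w,x)\le r\}$ are bounded, uniformly for bounded $w$. For bounded sequences, $D_g(x_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$.*

(iii) *If $C$ is nonempty, closed and convex, then $D_g(\cdot,u)$ has a unique minimizer $z=P_C^gu$ on $C$, and $\langle\nabla g(u)-\nabla g(z),x-z\rangle\le0$ for all $x\in C$.*

**Lemma 2.2.** *Let $M:E\to2^{E^*}$ be maximal monotone, with $E$ reflexive.*

(i) *If $A$ is maximal monotone and everywhere defined, then $A+M$ is maximal monotone.*

(ii) *For every kernel $g$ and $\lambda>0$, the map $(\nabla g+\lambda M)^{-1}$ is single-valued and defined on all of $E^*$.*

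(iii) *For every $x\in E$ there are $w\in E$ and $w^*\in Mw$ with $\langle w^*,x-w\rangle=\|x-w\|^2=\|w^*\|^2$.*

(iv) *If $w_n^*\in Mw_n$, $w_n\rightharpoonup w$ and $\|w_n^*\|\to0$, then $0\in Mw$. The set $M^{-1}(0)$ is closed and convex.*

Part (iii) is the surjectivity of $M(\cdot+x)+J$, where $J$ is the duality mapping.

**Definition 2.3.** A Banach space is *UMD* if there is $\beta>0$ such that
$$\mathbb E\Big\|\sum_k\sigma_kd_k\Big\|^4\le\beta^4\,\mathbb E\Big\|\sum_kd_k\Big\|^4$$
for all finite martingale difference sequences $(d_k)$ in the space and all signs $\sigma_k=\pm1$.

UMD spaces are superreflexive, and their duals are UMD. Lebesgue spaces, Sobolev spaces and Schatten classes with exponent in $(1,\infty)$ are UMD [12]. The next lemma is Burkholder's construction [5]. We include its proof because we also need concavity in the second variable.

**Lemma 2.4.** *If $E$ is UMD, there is $V:E\times E\to\mathbb R$ such that, for all $x,y\in E$ and $\sigma=\pm1$:*

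(i) *$V(x,y)\le\beta^4\|x\|^4-\|y\|^4$ and $V(x,\sigma x)\ge0$;*

(ii) *$d\mapsto V(x+d,y+\sigma d)$ is convex;*

(iii) *$V(x,\cdot)$ is concave.*

*Proof.* Consider martingales $(f_k,f'_k)_{k=0}^m$ on finite probability spaces that start at $(x,y)$ and satisfy $f'_k-f'_{k-1}=\sigma_k(f_k-f_{k-1})$ for deterministic signs $\sigma_k$. Let $V(x,y)\in[-\infty,\infty)$ be the infimum of
$$\mathbb E\big(\beta^4\|f_m\|^4-\|f'_m\|^4\big)$$
over all of them.

Taking $m=0$ gives the upper bound in (i). A martingale starting at $(x,\sigma x)$, multiplied by an independent random sign, becomes one starting at $(0,0)$ with one more step. So Definition 2.3 gives $V(x,\sigma x)\ge0$.

For (ii), let $(x,y)$ be a convex combination of two points whose difference has the form $(d,\sigma d)$. Move to these points in one martingale step. Then run any admissible martingale from the first point while standing still at the second, and afterwards run one from the second point. Taking infima gives the convexity inequality.

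In particular,
$$0\le V\big(\tfrac{x+y}2,\tfrac{x+y}2\big)\le\tfrac12V(x,y)+\tfrac12V(y,x),$$
so $V$ is finite. Finally, for fixed increments the expectation is concave in $y$, and an infimum of concave functions is concave. ∎

A *path* is a finite sequence $h=(v_1,\dots,v_n)$. Its increments are $\Delta_t=v_t-v_{t-1}$, with $v_0=0$. We write $(h,y)$ and $(h,y,w)$ for the extensions of a possibly empty path $h$.

**Lemma 2.5.** *Let $X_1,X_2,X_3$ be superreflexive. There are $p>2$, $c>0$, $\nu\in[0,1)$ and real functions $\Phi_i,Q_i$ on nonempty paths in $X_i$ with the following properties.*

(P1) *$\Phi_i\ge0$ on one-point paths. For every path $h=(v_1,\dots,v_n)$,*
$$\Phi_i(h)\le c\|v_n\|^p-Q_i(h),\qquad Q_i(h)\ge\max_t\|\Delta_t\|^p .$$

(P2) *For every $(h,y)$ there is $T_i(h,y)\in X_i^*$ such that*
$$\Phi_i(h,y,w)\ge\Phi_i(h,y)+\langle T_i(h,y),w-y\rangle\quad\text{for all }w .$$

(P3) *The function $y\mapsto\Phi_i(h,y,w)$ is concave.*

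(P4) *If $h$ and $h'$ are paths of length $n+1$ in $X_i$ and $X_j$, and $H:X_i\to X_j^*$ is bounded and linear, then*
$$\Big|\sum_{t=1}^n\langle H\Delta_t,\Delta'_{t+1}\rangle\Big|\le n^\nu\|H\|\,Q_i(h)^{1/p}Q_j(h')^{1/p}.$$

*If the three spaces are UMD, one can take $\nu=0$.*

*Proof.* **UMD spaces.** Let $p=4$, let $\beta$ be a common UMD constant, and put $c=\beta^4$. With independent random signs $\epsilon_t$, define
$$\Phi_i(h)=\mathbb E\,V_i\Big(v_n,\sum_{t\le n}\epsilon_t\Delta_t\Big),\qquad Q_i(h)=\mathbb E\Big\|\sum_{t\le n}\epsilon_t\Delta_t\Big\|^4,$$
where $V_i$ is given by Lemma 2.4. By Jensen's inequality, deleting terms from the random sum does not increase its fourth moment. Together with Lemma 2.4(i), this gives (P1).

By Lemma 2.4(ii), the function $w\mapsto\Phi_i(h,y,w)$ is convex. It is finite and bounded above by $c\|w\|^4$, hence continuous. Its value at $w=y$ is $\Phi_i(h,y)$, so any subgradient at $y$ satisfies (P2).

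In $\Phi_i(h,y,w)$, the point $y$ enters only the second argument of $V_i$, and it does so affinely. Thus (P3) follows from Lemma 2.4(iii). Finally,
$$\sum_{t=1}^n\langle H\Delta_t,\Delta'_{t+1}\rangle=\mathbb E\Big\langle H\sum_{t=1}^n\epsilon_t\Delta_t,\ \sum_{t=1}^n\epsilon_t\Delta'_{t+1}\Big\rangle ,$$
and Hölder's inequality gives (P4) with $\nu=0$.

**General spaces.** By Pisier's theorem [23], for some $p>2$ each $X_i$ has an equivalent norm with modulus of convexity of power type $p$. A suitable multiple $\varphi_i$ of its $p$-th power then satisfies
$$\varphi_i(w)\ge\varphi_i(y)+\langle y^*,w-y\rangle+\|w-y\|^p\qquad(y^*\in\partial\varphi_i(y));$$
see [32]. Put
$$Q_i(h)=\sum_t\|\Delta_t\|^p,\qquad \Phi_i(h)=\varphi_i(v_n)-Q_i(h),\qquad T_i(h,y)\in\partial\varphi_i(y).$$
The displayed inequality gives (P2), and at $y=0$ it gives $\Phi_i\ge0$ on one-point paths. The rest of (P1) and (P3) are immediate. Hölder's inequality gives (P4) with $\nu=1-2/p$. ∎

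## 3. Main result

**Assumption 3.1.**

1. $E_1,E_2$ are reflexive Banach spaces with kernels $g_1,g_2$, and $K:E_1\to E_2$ is bounded and linear.
2. $B_i:E_i\to2^{E_i^*}$ is maximal monotone for $i=1,2$.
3. $A_i:E_i\to2^{E_i^*}$ is maximal monotone, everywhere defined and bounded on bounded sets for $i=1,2$.
4. $\Omega\neq\emptyset$.

Every monotone Lipschitz operator satisfies condition 3. If $A_i$ is set-valued, $A_iy$ in the algorithm denotes the value of a fixed selection. By Lemma 2.2, $\Omega$ is closed and convex.

Put $X_1=E_1$, $X_2=E_2$, $X_3=E_2^*$ and $X=X_1\times X_2\times X_3$. Superscripts denote components. Fix a kernel $g_3$ on $X_3$, let $A_3=0$, and let $B_3$ be the normal cone of the closed unit ball of $X_3$. Define $S:X\to X^*$ by
$$S(x,x',\xi)=(K^*\xi,\,-\xi,\,x'-Kx).$$
Then $\langle Sv,w\rangle=-\langle Sw,v\rangle$. Fix $p,c,\nu,\Phi_i,Q_i,T_i$ as in Lemma 2.5, with $\nu=0$ when $E_1$ and $E_2$ are UMD. These objects depend only on the spaces.

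**Algorithm 3.2.** Choose $u\in E_1$, $\rho>0$, an integer $N\ge1$ and $\omega\in[1,N^{1-\nu}]$. Put $\alpha=\omega/N$, $v_{-1}=v_0=z_0=0\in X$ and $\tau_0=0\in X^*$.

In *round* $t=1,\dots,N$, compute
$$\ell_t=N^{-\nu}S(2v_{t-1}-v_{t-2}).$$
Then carry out the following *sweep* in each space $X_i$, where the index $i$ is omitted.

(a) Let $h=(v_1,\dots,v_{t-1})$ and define
$$F(y)=NAy+G(y),\qquad G(y)=T(h,y)-\tau_{t-1}+\ell_t+\alpha\big(\nabla g(y)-\nabla g(u)\big).$$
The last term of $G$ is present only for $i=1$. Set $z=z_{t-1}$, and let $s$ be the largest power of $2$ not exceeding $\min\{1,\rho/N\}$.

(b) Make the trial step
$$\begin{cases}y=(\nabla g+sNB)^{-1}\big(\nabla g(z)-sF(z)\big),\\[2pt] z^+=(\nabla g)^{-1}\big(\nabla g(y)-s(F(y)-F(z))\big).\end{cases}\tag{3.1}$$
If
$$D_g(y,z^+)\le D_g(y,z)+s/N,\tag{3.2}$$
record $(s,y)$ and replace $z$ by $z^+$. Otherwise halve $s$.

(c) Repeat (b) until the recorded pairs $(s_j,y_j)$ satisfy $\sum_js_j=1$. Then set
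$$v_t=\sum_js_jy_j,\qquad \tau_t=\sum_js_jT(h,y_j),\qquad z_t=z.$$

The output is $x_N=\frac1N\sum_{t=1}^Nv_t^1$.

Within a sweep the steps are nonincreasing powers of $2$, so their sum cannot jump over $1$. The operators $K$ and $K^*$ are used only to form $\ell_t$. For $i=1$, the first line of (3.1) contains the Halpern average $(1-s\alpha)\nabla g(z)+s\alpha\nabla g(u)$.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds, and let $x^\dagger=P_\Omega^{g_1}u$. Then Algorithm 3.2 terminates and applies each of $K$ and $K^*$ at most $N$ times. Moreover, the following statements hold.*

(i) *There is a constant $C$, depending only on the spaces, kernels and regularizers and on upper bounds for $\|K\|$, $\|u\|$ and $\|x^\dagger\|$, such that*
$$\mathcal R(x_N)\le\frac{C\omega}{N^{1-\nu}},\qquad D_{g_1}(x_N,u)\le D_{g_1}(x^\dagger,u)+\frac C\omega .$$
*In particular, $\mathcal R(x_N)\le C\omega/N$ if $E_1$ and $E_2$ are UMD.*

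(ii) *If the algorithm is run for each $N$ with $\omega=\omega_N$, where $\omega_N\to\infty$ and $\omega_N/N^{1-\nu}\to0$, then $x_N\to x^\dagger$ in norm.*

(iii) *Suppose that, for some $i\in\{1,2\}$, $A_i$ is $L$-Lipschitz and $g_i$ is $q$-convex. Then $A_i$ and the resolvent of $B_i$ are evaluated at most $C'N^q$ times. The constant $C'$ depends only on the data in (i) and on $\omega,\rho,L,q,\kappa$.*

*Proof.* Write $M_i=A_i+B_i$, which is maximal monotone, and $M=M_1\times M_2\times M_3$.

**Step 1: one sweep.** Fix a component and omit its index. For each completed round define the affine function
$$m_t(w)=\sum_js_j\big[\Phi(h,y_j)+\langle T(h,y_j),w-y_j\rangle\big],\qquad m_0=0 .$$
Its slope is $\tau_t$. By (P2) and (P3), $m_t(w)\le\sum_js_j\Phi(h,y_j,w)\le\Phi(h,v_t,w)$. Hence
$$m_t(w)\le\Phi(v_1,\dots,v_t,w)\qquad\text{for all }w. \tag{3.3}$$
For $t=0$, this holds by (P1). Applying (3.3) for $t-1$ at the points $y_j$, we get
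$$\begin{aligned}\sum_js_j\langle T(h,y_j)-\tau_{t-1},y_j-w\rangle&=\sum_js_j\big[\Phi(h,y_j)-m_{t-1}(y_j)\big]+m_{t-1}(w)-m_t(w)\\&\ge m_{t-1}(w)-m_t(w).\end{aligned}\tag{3.4}$$

By (3.1), there is $b\in By$ with $\nabla g(z)-\nabla g(z^+)=s(F(y)+Nb)$. Expanding the Bregman distances gives
$$s\langle F(y)+Nb,y-w\rangle=D_g(w,z)-D_g(w,z^+)+D_g(y,z^+)-D_g(y,z).$$
So every accepted step satisfies
$$s\langle F(y)+Nb,y-w\rangle\le D_g(w,z)-D_g(w,z^+)+s/N. \tag{3.5}$$

Let $w^*\in Mw$. Monotonicity and convexity give
$$\langle Ay+b,y-w\rangle\ge\langle w^*,y-w\rangle,\qquad \langle\nabla g(y)-\nabla g(u),y-w\rangle\ge D_g(y,u)-D_g(w,u).$$
Sum (3.5) over the sweep, and use (3.4) and the convexity of $D_g(\cdot,u)$. This yields
$$\begin{aligned}&\langle\ell_t+Nw^*,v_t-w\rangle+\alpha\big[D_g(v_t,u)-D_g(w,u)\big]+m_{t-1}(w)-m_t(w)\\&\qquad\le D_g(w,z_{t-1})-D_g(w,z_t)+1/N,\end{aligned}\tag{3.6}$$
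where the term with $\alpha$ occurs only for $i=1$.

**Step 2: summing the rounds.** Suppose that $n\le N$ rounds have been completed. Let $w\in X$ and $w^*\in Mw$. Put $\Delta_t=v_t-v_{t-1}$ for $0\le t\le n$, and $\Delta_{n+1}=w-v_n$. Since $2v_{t-1}-v_{t-2}=v_t+\Delta_{t-1}-\Delta_t$ and $S$ is skew, summation by parts gives
$$\sum_{t=1}^n\langle\ell_t,v_t-w\rangle=N^{-\nu}\sum_{t=1}^n\langle Sw,v_t\rangle+N^{-\nu}\sum_{t=1}^n\langle S\Delta_t,\Delta_{t+1}\rangle. \tag{3.7}$$

Define $U_n^i(w^i)=c\|w^i\|^p-m_n^i(w^i)$ and $U_n(w)=\sum_iU_n^i(w^i)$. By (3.3) and (P1),
$$U_n^i(w^i)\ge Q_i(v_1^i,\dots,v_n^i,w^i)\ge\|w^i-v_n^i\|^p. \tag{3.8}$$
Apply (P4) to the four nonzero blocks of $S$. Because $p>2$, we obtain
$$N^{-\nu}\Big|\sum_{t=1}^n\langle S\Delta_t,\Delta_{t+1}\rangle\Big|\le2(1+\|K\|)\,U_n(w)^{2/p}\le\tfrac12U_n(w)+C_K, \tag{3.9}$$
where $C_K$ depends only on $p$ and a bound for $\|K\|$.

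Now sum (3.6) over the components and rounds, and use (3.7), (3.9) and $n\alpha\le\omega$. The result is
$$\begin{aligned}&\sum_{t=1}^n\Big[N^{-\nu}\langle Sw,v_t\rangle+N\langle w^*,v_t-w\rangle+\alpha D_{g_1}(v_t^1,u)\Big]\\&\qquad+\sum_iD_{g_i}(w^i,z_n^i)+\tfrac12U_n(w)\ \le\ \Gamma(w)+\omega D_{g_1}(w^1,u).\end{aligned}\tag{3.10}$$
Here
$$\Gamma(w)=3+C_K+\sum_i\big(D_{g_i}(w^i,0)+c\|w^i\|^p\big)$$
is bounded on bounded sets. Inequality (3.10) also holds for $n=0$.

**Step 3: termination and proof of (iii).** Suppose that rounds $1,\dots,t-1$ have been completed. In this step, $C_1$ denotes constants that depend only on $\omega$ and the data in (i). In particular, they do not depend on $t$ or $N$.

The point $w^\circ=(x^\dagger,Kx^\dagger,0)$ satisfies $Sw^\circ=0$ and $0\in Mw^\circ$. Use it in (3.10) with $w^*=0$. In every component, and for every $n\le t-1$, we get
$$D_g(w^\circ,z_n)\le C_1,\qquad U_n(w^\circ)\le C_1 .$$
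By (3.8), $\|v_n\|\le C_1$, and so $\|\ell_t\|\le C_1$.

Fix a component and write $m=m_{t-1}$. Since $m(w^\circ)\ge-C_1$ and $m\le c\|\cdot\|^p$, the slope of $m$ satisfies $\|\tau_{t-1}\|\le C_1$. By (P1), (P2) and (3.3),
$$\|T(h,y)\|\le c(\|y\|+1)^p-\Phi(h,y)\le c(\|y\|+1)^p-m(y).$$
Thus $G$ is bounded on bounded sets, with bounds independent of $t$ and $N$. The same three properties give
$$\begin{aligned}\langle T(h,y)-\tau_{t-1},y-w^\circ\rangle&\ge\Phi(h,y)-\Phi(h,y,w^\circ)-m(y)+m(w^\circ)\\&\ge\|y-w^\circ\|^p-U_{t-1}(w^\circ).\end{aligned}$$
Since $0\in Mw^\circ$ and $\alpha\le1$, it follows that for all $y$ and all $b\in By$,
$$\langle F(y)+Nb,y-w^\circ\rangle\ge\|y-w^\circ\|^p-C_1\|y-w^\circ\|-C_1 .$$
The right side is bounded below. By (3.5) and $\sum_js_j\le1$, every point $z$ reached during the sweep satisfies $D_g(w^\circ,z)\le C_1$. So these points lie in a fixed bounded set.

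Next choose $a^\circ\in Aw^\circ$ with $-a^\circ\in Bw^\circ$. For any trial point $y$, (3.1) and the monotonicity of $B$ give
$$g(y)-g(w^\circ)\le\langle\nabla g(y),y-w^\circ\rangle\le\big\langle\nabla g(z)-sN(Az-a^\circ)-sG(z),\,y-w^\circ\big\rangle .$$
Here $sN\le\rho$ and $s\le1$. By strong coercivity, all trial points lie in a bounded set independent of $t$ and $N$. If $A$ is $L$-Lipschitz, this set depends on $A$ and $B$ only through $L$ and the bound for $\|x^\dagger\|$.

For fixed $N$, the vectors $F(y)-F(z)$ are therefore bounded. By (3.1) and Lemma 2.1(i), $\|y-z^+\|\to0$ uniformly as $s\to0$. We also have
$$D_g(y,z^+)+D_g(z^+,y)=s\langle F(y)-F(z),y-z^+\rangle. \tag{3.11}$$
Hence there is $\delta\in(0,\min\{1,\rho/N\}]$ such that (3.2) holds whenever $s\le\delta$. The step never falls below $\delta/2$, so the sweep ends after at most $4/\delta$ trials. By induction on $t$, the algorithm terminates.

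Now assume the hypotheses of (iii) for this component. Let $C_2$ bound $\|G(y)-G(z)\|$ over all trials, and put $d=\max\{\|y-z\|,\|y-z^+\|\}$. By (3.11),
$$D_g(y,z^+)-D_g(y,z)\le s(NLd^2+C_2d)-\kappa d^q .$$
Choose $\theta>0$ with $L\theta^2+C_2\theta\le1$. If $d\le\theta/N$, the right side is at most $s/N$. If $d>\theta/N$, it is at most
$$d^2\big[sN(L+C_2/\theta)-\kappa(\theta/N)^{q-2}\big].$$
So we may take $\delta=c_1N^{1-q}$, with $c_1>0$ independent of $t$ and $N$. Each trial uses one resolvent and at most two values of $A$. There are $N$ sweeps in this component, which proves (iii).

**Step 4: proof of (i).** From now on, $C$ denotes constants that depend only on the data in (i). Write
$$\frac1N\sum_{t=1}^Nv_t=(x,x',\xi),$$
so that $x=x_N$. We have $\|\xi\|\le1$, because the third components are averages of points of $\operatorname{dom}B_3$.

Let $w_i^*\in M_iw_i$ for $i=1,2$, and choose $\zeta\in E_2^*$ with $\|\zeta\|\le1$ and $\langle\zeta,Kx-x'\rangle=\|Kx-x'\|$. Put $w=(w_1,w_2,\zeta)$ and $w^*=(w_1^*,w_2^*,0)\in Mw$. Then
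$$\langle Sw,(x,x',\xi)\rangle=\langle\zeta,Kx-x'\rangle-\langle\xi,Kw_1-w_2\rangle\ge\|Kx-x'\|-\|Kw_1-w_2\| .$$
So (3.10) with $n=N$ gives
$$\begin{aligned}&N^{1-\nu}\big(\|Kx-x'\|-\|Kw_1-w_2\|\big)+N^2\big(\langle w_1^*,x-w_1\rangle+\langle w_2^*,x'-w_2\rangle\big)\\&\qquad+\omega D_{g_1}(x,u)\le\Gamma(w)+\omega D_{g_1}(w_1,u).\end{aligned}\tag{3.12}$$

First take $w_1=x^\dagger$, $w_2=Kx^\dagger$ and $w_1^*=w_2^*=0$. This gives
$$D_{g_1}(x,u)\le D_{g_1}(x^\dagger,u)+C/\omega,\qquad\|Kx-x'\|\le C\omega/N^{1-\nu}. \tag{3.13}$$
Since $1\le\omega\le N^{1-\nu}$, it follows that $\|x\|,\|x'\|\le C$.

Next take $(w_1,w_1^*)$ from Lemma 2.2(iii) for $M_1$ at $x$, and $(w_2,w_2^*)$ for $M_2$ at $x'$. Put $d_1=\|x-w_1\|$ and $d_2=\|x'-w_2\|$. By monotonicity,
$$d_1^2=\langle w_1^*,x-w_1\rangle\le\langle w_1^*,x-x^\dagger\rangle\le d_1\|x-x^\dagger\| .$$
So $d_1\le C$, and in the same way $d_2\le C$. The right side of (3.12) is thus at most $C\omega$. Moreover,
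$$\|Kw_1-w_2\|-\|Kx-x'\|\le\|K\|d_1+d_2 .$$
Hence
$$N^2(d_1^2+d_2^2)\le N(\|K\|d_1+d_2)+C\omega,$$
and therefore $d_1+d_2\le C\sqrt\omega/N$. Finally,
$$\mathcal R(x)\le2d_1+2d_2+\|Kx-x'\|\le C\omega/N^{1-\nu}.$$
Together with (3.13), this proves (i).

**Step 5: proof of (ii).** By (i), the sequence $(x_N)$ is bounded and $\mathcal R(x_N)\to0$. By Lemma 2.2(iv) and the weak continuity of $K$, all its weak cluster points belong to $\Omega$. The three-point identity and (i) give
$$\begin{aligned}D_{g_1}(x_N,x^\dagger)&=D_{g_1}(x_N,u)-D_{g_1}(x^\dagger,u)+\langle\nabla g_1(u)-\nabla g_1(x^\dagger),x_N-x^\dagger\rangle\\&\le C/\omega_N+\langle\nabla g_1(u)-\nabla g_1(x^\dagger),x_N-x^\dagger\rangle .\end{aligned}$$
By Lemma 2.1(iii), the upper limit of the right side is at most $0$. Lemma 2.1(ii) now gives $\|x_N-x^\dagger\|\to0$. ∎

**Remark 3.4.**

(i) Assumption 3.1 follows from the hypotheses of Theorem 1.1, and the limit point is the same. The UMD property is needed only to obtain $\nu=0$.

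(ii) The algorithm uses neither $\|K\|$ nor a Lipschitz constant. The norm of $K$ is absorbed in (3.9) because $p>2$.

(iii) Each value of $N$ is a separate run. Running $N=1,2,4,\dots$ in succession at most doubles the bound on the number of applications of $K$ and $K^*$.

(iv) In the UMD case, $\Phi_i$ is defined through an extremal problem and an average over signs. Theorem 3.3 does not count the work of evaluating $T_i$, and we make no claim about arithmetic cost. The second construction in Lemma 2.5 is explicit once the norm is chosen. It gives strong convergence, but with $\nu>0$.

## 4. Examples

We give one application and two families of worst-case problems.

**Example 4.1.** Let $E_1=L_a$ and $E_2=L_b$ with $1<a,b<\infty$. Let $A_1=A_2=0$, and let $B_1,B_2$ be the normal cones of closed convex sets $C,C'$ with $K(C)\cap C'\neq\emptyset$. With $\omega=1$, Theorem 3.3 gives
$$\operatorname{dist}(x_N,C)+\operatorname{dist}(Kx_N,C')=O(1/N)$$
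after $N$ applications of $K$ and $K^*$. With $\omega_N=1+\log N$, the bound is $O((1+\log N)/N)$ and $x_N\to P_\Omega^{g_1}u$ in norm.

The next two examples use the resisting oracle technique of Nemirovsky [15, 18]. Let $E_1,E_2$ be infinite dimensional and superreflexive. By [9, 24], they contain uniformly complemented Euclidean subspaces. That is, there is $\Lambda\ge1$ such that for every $d$ there are linear maps $I_i:\ell_2^d\to E_i$ and $\Pi_i:E_i\to\ell_2^d$ with
$$\Pi_iI_i=\mathrm{Id},\qquad\|I_i\|\le1,\qquad\|\Pi_i\|\le\Lambda .$$
We take $d=2N+4$, which leaves room for all the orthogonality conditions below.

**Example 4.2 (applications of $K$).** Consider a deterministic method that knows all the data except $K$. Suppose that it makes $N$ calls, each consisting of one application of $K$ and one of $K^*$, and returns $x$.

Let $m=N+1$. For orthonormal systems $(e_k)_{k\le m}$ and $(f_k)_{k\le m}$ in $\ell_2^d$, define
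$$K_0e_k=f_k-f_{k+1}\quad(k<m),\qquad K_0e_m=f_m,$$
with $K_0=0$ on the orthogonal complement of the $e_k$. Put $K=I_2K_0\Pi_1$ and $b=m^{-1/2}I_2f_1$. Let $A_1=A_2=B_1=0$, and let $B_2$ be the normal cone of $\{b\}$. Then $\|K\|\le2\Lambda$, and $m^{-1/2}I_1\sum_ke_k$ is a solution of norm at most $1$.

Fix $f_1$ in advance. Suppose that call $j$ asks for $Ka_j$ and $K^*\eta_j$. At that moment choose $e_j$ orthogonal to $\Pi_1a_1,\dots,\Pi_1a_j$, and $f_{j+1}$ orthogonal to $I_2^*\eta_1,\dots,I_2^*\eta_j$, keeping both systems orthonormal. The answers then depend only on vectors already chosen.

At the end, choose $e_m$ orthogonal to all the $\Pi_1a_j$ and to $\Pi_1x$. Since $K_0^*\sum_kf_k=e_m$, we obtain
$$\mathcal R(x)=\|Kx-b\|\ge\frac1{\Lambda\sqrt m}\Big|\Big\langle K_0\Pi_1x-m^{-1/2}f_1,\ \sum_kf_k\Big\rangle\Big|=\frac1{\Lambda(N+1)} .$$

**Example 4.3 (evaluations of $A_1$).** Now let the method know all the data except $A_1$. Suppose that it evaluates $A_1$ at $N$ points and returns $x$.

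Let $m=N+2$. For orthonormal $e_0,\dots,e_m$, define $We_k=e_{k+1}$ for $1\le k<m$ and $We_m=e_0$. Let $W$ vanish on the orthogonal complement of $e_1,\dots,e_m$. Since $\|W\|\le1$, the map
$$A_0v=v-Wv-m^{-1/2}(e_1-e_0)$$
is monotone and $2$-Lipschitz. It vanishes at $v^\circ=m^{-1/2}\sum_{k=1}^me_k$.

Put $A_1=\Pi_1^*A_0\Pi_1$ and $Kv=\langle\Pi_1v,e_0\rangle y_0$, where $y_0\in E_2$ is a unit vector. Let $A_2=B_1=0$, and let $B_2$ be the normal cone of $\{0\}$. Then $A_1$ is monotone and $2\Lambda^2$-Lipschitz, $\|K\|\le\Lambda$, and $I_1v^\circ$ is a solution of norm at most $1$.

Fix $e_0$ and $e_1$ in advance. At call $j$, choose $e_{j+1}$ orthogonal to the images under $\Pi_1$ of the first $j$ query points. The answer then depends only on vectors already chosen. At the end, choose $e_m$ orthogonal to all these images and to $\Pi_1x$.

With $\lambda=\langle\Pi_1x,e_0\rangle$, we have $r_2(Kx)=|\lambda|$ and
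$$2\Lambda^2r_1(x)\ge\|A_1x\|\ge\|A_0\Pi_1x\|\ge|\lambda+m^{-1/2}| .$$
Hence
$$\mathcal R(x)\ge\frac1{2\Lambda^2\sqrt{N+2}} .$$

In both examples, $\|x^\dagger\|$ is bounded in terms of $g_1$ and $u$, by Lemma 2.1(ii). Theorem 3.3 with $\omega=1$ therefore gives the following.

**Corollary 4.4.** *Let $E_1,E_2$ be infinite-dimensional UMD spaces, and fix the kernels and $u$. Consider problems satisfying Assumption 3.1 with $\|K\|\le2\Lambda$ and with a solution in the unit ball.*

(i) *The worst-case number of applications of $K$ and $K^*$ that the best deterministic method needs to reach $\mathcal R\le\varepsilon$ is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$.*

(ii) *If $g_1$ is strongly convex and $A_1$ is required to be $2\Lambda^2$-Lipschitz, the corresponding number of evaluations of $A_1$ is $\Theta(1/\varepsilon^2)$. A single run of Algorithm 3.2 attains both orders.*

Finally, the line search in [1] makes a number of trials that is bounded in terms of the Lipschitz constant and its fixed parameters. By Example 4.3, that method needs at least order $\varepsilon^{-2}$ iterations in the worst case, and each iteration applies $K$ and $K^*$.
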